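\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\title{A Sharp Bound on the Value of Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lotteries can improve on deterministic contracts when agents have private information. We determine how large the improvement can be. Suppose that utility is quasi-linear and that the risk premia of any two types differ by at most a factor $K$. Then randomization raises revenue by at most the factor $\Phi(K)=K\ln K/(K-1)$, in any dimension and for any distribution of types. This constant is exact for every $K>1$. One concave program, followed by a proportional tax cut, produces a deterministic schedule with this guarantee. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates the deterministic optimum within a smaller factor, even when the lottery problem is a small linear program. For redistribution, lotteries can be abolished so that no net taxpayer loses and no recipient loses more than the fraction $1-1/K$ of her transfer. This fraction is also exact. In the Mirrlees economy with log consumption and heterogeneous productivity and Frisch elasticity, the worst-case gain is of order $\min\{1,\Delta\ln a_{\max}\}$, where $\Delta$ is the spread of inverse elasticities and $a_{\max}$ is a large cap on effort.
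\end{abstract}

\section{Introduction}

It has been known since Weiss (1976) and Stiglitz (1982) that a planner facing incentive constraints may want to randomize. Risk discourages a would-be mimic who dislikes it more than the agent for whom the contract is intended. Lotteries also make the planner's problem linear (Prescott and Townsend, 1984). Shen, K\"ubler, Yang and Zhou (2025) show that the lottery value is the value of the Lagrangian dual of the deterministic problem, and use this to compute optimal random taxes with two-dimensional types. In their calibration, lotteries remove 27\% of the welfare cost of private information when effort is unbounded, and 3.5\% when it is tightly capped.

Their work raises two questions. They pose the first themselves: under which conditions are the gains from randomization large? The second arises because actual tax schedules are deterministic. The deterministic problem is non-convex, so how close to its optimum can a tractable relaxation take us?

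We show that the two questions have the same worst-case answer. Call an economy $K$-comparable if, for every lottery, no type's risk premium exceeds $K$ times that of another type. Marginal utilities are unrestricted, and neither single crossing nor independence is assumed. Let $V_D$ and $V_L$ be the deterministic and lottery values of a planner who maximizes revenue plus a share of the agents' rents. Our main result is that, over all $K$-comparable economies,
\[
\sup\frac{V_L}{V_D}=\Phi(K):=\frac{K\ln K}{K-1},
\]
and that $\Phi(K)$ is also the threshold at which approximating $V_D$ passes from polynomial time to NP-hard. If risk premia differ by at most 20\%, lotteries add at most 9.4\%. If they differ by a factor of two, lotteries add at most 39\%. Doubling the value requires $K>4.9$.

The upper bound rests on two observations. First, if incentive constraints are penalized at the particular rate $1/(K-1)$ instead of being imposed, the deterministic problem becomes a concave program whose value is at least $V_L$. Second, removing the risk from a contract saves its holder a premium $\rho$ and makes the contract more attractive to others by at most $K\rho$. A surcharge of $K\rho$ keeps the others away. When all taxes are then divided by $K$, the surcharge falls to $\rho$, which is exactly what the holder saved. The size of the risk drops out, so the bound holds for arbitrarily extreme lotteries.

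We give two applications. The first covers every welfare criterion: a deterministic schedule can match any lottery mechanism up to the fraction $1-1/K$ of each net transfer, and no smaller fraction works. The second concerns the tax model of Shen et al., which has income effects. There the worst-case gain is of order $\min\{1,\Delta\ln a_{\max}\}$. Arbitrarily small differences in elasticities can thus generate a gain of fixed size, but only through effort requirements that are exponential in $1/\Delta$.

\paragraph{Related Literature.} One literature asks whether randomization helps. Brito et al.\ (1995), Strausz (2006), and Gauthier and Laroque (2014) give conditions and examples. Kehoe, Levine and Prescott (2002), Hellwig (2007), and Yang (2026) give conditions under which it does not help. Shen and K\"ubler (2026) study the question for Ramsey taxation. We ask how much it can help. Our extremal examples combine the ordeals of Nichols and Zeckhauser (1982) with the rare high-effort lotteries of Shen et al.\ (2025).

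A second literature compares revenues in multi-good monopoly. Without restrictions the ratio is infinite (Briest et al., 2015; Hart and Nisan, 2019). Constant bounds hold for independent values (Chawla, Malec and Sivan, 2015), but the known constants are in general not tight; see Giannakopoulos and Hahn (2026). The closest paper in technique is Chawla, Teng and Tzamos (2019). Building on Briest et al., they show that if two price schedules agree pointwise within a factor $c$, a random multiple of one earns the fraction $1/(2\ln 2c)$ of the other's revenue. We borrow their log-uniform scaling and the envelope identity in their Lemma~3.1. Their theorem does not apply here, because the surcharge $K\rho$ can be arbitrarily large relative to the original tax. Repairing incentives by a proportional discount is also a known device. Chawla, Hartline and Kleinberg (2007) attribute it to Nisan, and Madar\'asz and Prat (2017) develop it.

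A third literature identifies screening problems that are convex programs (Rochet and Chon\'e, 1998; Figalli, Kim and McCann, 2011; McCann and Zhang, 2019). Our program is concave for every $K$, and its error vanishes as $K\to1$. Conitzer and Sandholm (2002) show that deterministic mechanism design can be NP-hard when its randomized version is a linear program, and Briest (2008) gives inapproximability results for unit-demand pricing. We obtain an exact threshold, using a theorem of Feldman et al.\ (2012) from learning theory.

\paragraph{Roadmap.} Section~\ref{s:method} presents the model, the algorithm and the exact bound. Section~\ref{s:comp} treats computational complexity. Section~\ref{s:redis} turns to redistribution, and Section~\ref{s:tax} to the Mirrlees economy. Section~\ref{s:concl} closes with open questions. Appendix~\ref{a:proofs} proves the economic results and Appendix~\ref{a:comp} the complexity results.

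\section{From Lotteries to Deterministic Schedules}\label{s:method}

\subsection{General Setup}

There is a finite set $\Theta$ of types with masses $f_\theta>0$ summing to one. Observable outcomes lie in a compact convex subset $Y$ of a Euclidean space, with $0\in Y$. A type $\theta$ who is assigned $y$ and pays $T$ has utility $s_\theta(y)-T$. The surplus $s_\theta$ is continuous and $s_\theta(0)=0$. In taxation, it is income net of the disutility of earning it. In nonlinear pricing, it is willingness to pay net of production cost.

A \emph{lottery mechanism} assigns to each type a random outcome $X_\theta$ in $Y$ and an expected tax $T_\theta$. It is \emph{deterministic} if every $X_\theta$ is constant. With $U_\theta=\E s_\theta(X_\theta)-T_\theta$, the planner solves
\begin{align}
\sup\ &\sum_\theta f_\theta\,(T_\theta+g_\theta U_\theta),\label{obj}\\
\text{s.t. }&U_\theta\ge \E s_\theta(X_j)-T_j\quad\text{for all }\theta,j\in\Theta,\label{ic}\\
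&U_\theta\ge0\quad\text{for all }\theta\in\Theta.\label{ir}
\end{align}
Constraint \eqref{ir} says that the \emph{null contract} $(0,0)$ is always available. The weights $g_\theta$ lie in $[0,1]$. The case $g\equiv0$ describes a monopolist, or a government that maximizes the revenue available for a basic income. Section~\ref{s:redis} allows arbitrary weights. We write $V_L$ for the value of \eqref{obj}--\eqref{ir}, and $V_D$ for its value over deterministic mechanisms.

The risk premium of type $\theta$ for a lottery $X$ is $\rho_\theta(X)=s_\theta(\E X)-\E s_\theta(X)$.

\begin{definition}\label{d:K}
Let $K>1$. The economy is \emph{$K$-comparable} if $\rho_\theta(X)\le K\rho_j(X)$ for all types $\theta,j$ and all lotteries $X$.
\end{definition}

By Jensen's inequality and the definition of concavity, this is equivalent to
\begin{equation}\label{K}
Ks_j-s_\theta\ \text{ is concave for all }\theta,j\in\Theta .
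\end{equation}
Taking $\theta=j$ shows that each $s_j$ is concave. For smooth surpluses on a full-dimensional $Y$, \eqref{K} reads $-D^2s_\theta\preceq K(-D^2s_j)$. It bounds the ratio between the slopes of two types' supply or demand curves at the same outcome. Every economy with continuous negative definite Hessians is $K$-comparable for some $K$. Adding type-specific linear terms does not change $K$. The model of Rochet and Chon\'e (1998), in which types differ only in such terms, is the limit $K\to1$.

\subsection{A Concave Program}

Fix $\bar s>\max_{\theta,y}s_\theta(y)$. For outcomes $y=(y_j)\in Y^\Theta$ and target utilities $U\in[0,\bar s]^\Theta$, define
\begin{equation}\label{Qtau}
Q_j=\max\Big\{0,\ \max_\theta\,[s_\theta(y_j)-U_\theta]\Big\},\qquad
\tau_j=\frac{K\,[s_j(y_j)-U_j]-Q_j}{K-1}.
\end{equation}
Here $Q_j$ is the smallest nonnegative tax on $y_j$ at which no type can exceed its target. To interpret $\tau_j$, let $t_j=s_j(y_j)-U_j$ be the tax that holds type $j$ to its own target. Then $\tau_j=t_j-(Q_j-t_j)/(K-1)$. This is the tax $t_j$, less a penalty on the amount by which it falls short of $Q_j$. Consider the program
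\begin{equation}\label{C}
V_C=\max_{y\in Y^\Theta,\ U\in[0,\bar s]^\Theta}\ \sum_jf_j\,(\tau_j+g_jU_j).
\end{equation}
It contains neither lotteries nor incentive constraints.

\begin{theorem}\label{t:concave}
In a $K$-comparable economy, the objective in \eqref{C} is jointly concave in $(y,U)$, and $V_L\le V_C$.
\end{theorem}
\begin{proof}Appendix~\ref{p:concave}.\end{proof}

\subsection{The tax cut algorithm}

Given $(y,U)$ and $\alpha\in[1/K,1]$, let $M_\alpha$ be the menu consisting of the null contract and the contracts $(y_j,\alpha Q_j)$, $j\in\Theta$. Each type takes a favorite contract, with ties broken toward higher taxes. This defines a deterministic mechanism that satisfies \eqref{ic} and \eqref{ir} exactly. Type $j$ need not choose $y_j$.

\begin{quote}
\textbf{Algorithm 1.} Given $\epsilon\ge0$:

\textbf{Step 1. Solve the concave program.} Find $(y,U)$ whose value in \eqref{C} is at least $V_C-\epsilon$.

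\textbf{Step 2. List the candidate tax cuts.} These are $\alpha=1/K$, $\alpha=1$, and each $\alpha$ in between at which some type is indifferent between two contracts of $M_\alpha$ with different taxes.

\textbf{Step 3. Select the schedule.} Return the candidate menu $M_\alpha$ with the largest objective \eqref{obj}.
\end{quote}

\subsection{The Guarantee and Its Sharpness}

\begin{theorem}\label{t:round}
In a $K$-comparable economy, Algorithm 1 returns a deterministic mechanism of value at least $(V_C-\epsilon)/\Phi(K)$. Consequently,
\[
V_D\le V_L\le V_C\le\Phi(K)\,V_D .
\]
\end{theorem}
\begin{proof}Appendix~\ref{p:round}.\end{proof}

The following class serves both to show sharpness and to prove hardness.

\begin{definition}\label{d:task}
In a \emph{task economy}, $Y=\{y\in\mathbb R_+^{d+1}:y_0\le1,\ \sum_{i=1}^dy_i\le1\}$. A type is a pair $(h,S)$ with $h\in[0,K]$ and $S\subseteq\{1,\dots,d\}$, and
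\[
s_{h,S}(y)=hy_0-\sum_{i=1}^dk_{S,i}\,(4y_i-2)^+,\qquad
k_{S,i}=\begin{cases}1,&i\in S,\\K,&i\notin S.\end{cases}
\]
\end{definition}

The agent values a good at $h$ and divides her time among $d$ tasks. Time beyond one half on a task is costly overtime, and it is cheaper on the tasks in her skill set $S$. Task economies satisfy \eqref{K}, because $Kk_{S,i}\ge k_{S',i}$ for all $S,S',i$.

\begin{theorem}\label{t:sharp}
For every $K>1$, the supremum of $V_L/V_D$ over $K$-comparable economies with $V_D>0$ equals $\Phi(K)$. It is approached with $g\equiv0$ within each of the following classes.
\begin{enumerate}
\item[(a)] Economies in which $Y$ is an interval with $0$ in its interior and types satisfy strict single crossing.
\item[(b)] Income tax economies, in which $Y=[0,\bar y]$ and each disutility $y-s_\theta(y)$ is nondecreasing and convex.
\item[(c)] Task economies, using lotteries under which a truthful agent has the same utility in every realization.
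\end{enumerate}
\end{theorem}
\begin{proof}Appendix~\ref{p:sharp}.\end{proof}

Parts (a) and (b) use two-point lotteries with a rare extreme outcome. Part (c) shows that such outcomes are unnecessary when there are many instruments. There, the planner offers a tax reduction in return for overtime on a task drawn from the skill set that the agent reports. A mimic will probably draw a task at which she is bad. Facing a deterministic menu, she can search for a task at which she is good.

\section{Computational Complexity}\label{s:comp}

In this section $K$, the masses and the weights are rational, and $Y$ is a rational polytope. Each $s_\theta$ has a given Lipschitz constant and can be evaluated exactly at rational points in polynomial time.

\begin{prop}\label{t:poly}
For $\epsilon>0$, Algorithm 1 can be run in time polynomial in the input size and $\log(1/\epsilon)$. In particular, the running time is polynomial in both the number of types and the dimension of $Y$.
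\end{prop}
\begin{proof}Appendix~\ref{p:poly}.\end{proof}

Algorithm 1 needs no grid on $Y$ and no global maximization of a non-concave Lagrangian. Its guarantee cannot be improved.

\begin{theorem}\label{t:hard}
Fix $K>1$ and $1\le\phi<\Phi(K)$, let $g\equiv0$, and suppose that $\mathrm P\ne\mathrm{NP}$.
\begin{enumerate}
\item[(a)] No polynomial-time algorithm returns a number in $[V_D/\phi,V_D]$ for every $K$-comparable economy. The same is true for $V_L$. Both statements hold with a fixed number of types that depends only on $K$ and $\phi$.
\item[(b)] In task economies the lottery problem is a linear program of polynomial size. Yet no polynomial-time algorithm finds a deterministic mechanism of value at least $V_D/\phi$ in every task economy.
\end{enumerate}
\end{theorem}
\begin{proof}Appendices~\ref{p:harda} and~\ref{p:hardb}.\end{proof}

Part (a) shows that computing optimal lotteries requires additional structure, as Shen et al.\ (2025) emphasize. Part (b) shows that structure which makes lotteries easy may leave the deterministic problem as hard to approximate as it is in general.

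\section{Application to Redistribution}\label{s:redis}

A redistributive planner faces a budget constraint instead of \eqref{ir}, and may have any welfare function. The next result compares utilities type by type, so it applies to all such planners.

\begin{theorem}\label{t:redis}
In a $K$-comparable economy, let a lottery mechanism satisfy \eqref{ic} and $\sum_\theta f_\theta T_\theta=0$. Then some incentive compatible, budget-balanced deterministic mechanism gives every type utility at least
\[
U_\theta+(1-1/K)\,T_\theta .
\]
The statement is false if $1-1/K$ is replaced by any smaller nonnegative number.
\end{theorem}
\begin{proof}Appendix~\ref{p:redis}.\end{proof}

For example, take arbitrary nonnegative Pareto weights $g_\theta$. The advantage of a lottery mechanism over the best deterministic schedule is then at most $-(1-1/K)\operatorname{Cov}(g,T)$. Randomization can account for at most the share $1-1/K$ of the gross social value of the mechanism's transfers.

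The revenue bound also has a version with income effects, which restricts only the lotteries actually used. Let utility be a continuous function $u_\theta(y,T)$ on $Y\times\mathbb R$ with $u_\theta(0,0)=0$. Suppose that, for some $\mu_\theta>0$ and $\Gamma\ge1$,
\begin{equation}\label{mu}
\mu_\theta t\le u_\theta(y,T)-u_\theta(y,T+t)\le\Gamma\mu_\theta t\qquad\text{for all }y,\ T\text{ and }t\ge0 .
\end{equation}
For a bounded lottery $X$ over $(y,T)$, define $\rho_\theta(X)$ by $u_\theta(\E y,\E T+\rho_\theta(X))=\E u_\theta(y,T)$.

\begin{prop}\label{t:income}
Suppose that an incentive compatible lottery mechanism gives all types nonnegative utility and satisfies $\rho_\theta(X_j)\le K\rho_j(X_j)$ for all $\theta,j$. Then some incentive compatible deterministic mechanism with nonnegative utilities raises at least the fraction $1/(\Gamma\Phi(K))$ of its revenue.
\end{prop}
\begin{proof}Appendix~\ref{p:income}.\end{proof}

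We do not claim that this bound is sharp for $\Gamma>1$.

\section{Mirrleesian taxation with heterogeneous elasticities}\label{s:tax}

We now consider the economy in Section~5 of Shen et al.\ (2025), with arbitrary type masses. A type has productivity $\omega_\theta$, Frisch elasticity $\eta_\theta$, and utility
\[
u_\theta(c,y)=\ln c-\psi_\theta(y),\qquad \psi_\theta(y)=\frac{(y/\omega_\theta)^{p_\theta}}{p_\theta},\qquad p_\theta=1+\frac1{\eta_\theta}.
\]
The planner assigns to type $\theta$ a lottery over $(c,y)\in(0,\bar c]\times[0,\omega_\theta a_{\max}]$. She maximizes $\sum_\theta f_\theta\E u_\theta$ subject to all incentive constraints and $\sum_\theta f_\theta\E(y_\theta-c_\theta)\ge0$. Let $W_L$ be her value and $W_D$ her value without lotteries. Since utility is logarithmic, $W_L-W_D$ is a consumption-equivalent gain in log points.

Fix $0<\underline\omega<\bar\omega$, $1<\underline p<\bar p$ and $\bar c\ge2\bar\omega$. Let $G(\Delta,a_{\max})$ be the supremum of $W_L-W_D$ over all finite economies with
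\[
\omega_\theta\in[\underline\omega,\bar\omega],\qquad p_\theta\in[\underline p,\bar p],\qquad |1/\eta_\theta-1/\eta_j|\le\Delta\qquad\text{for all }\theta,j .
\]

\begin{theorem}\label{t:tax}
There are positive constants $C_1,C_2,a_0$, depending only on $\underline\omega,\bar\omega,\underline p,\bar p,\bar c$, such that for all $a_{\max}\ge a_0$ and $0<\Delta\le\bar p-\underline p$,
\[
C_1\min\{1,\Delta\ln a_{\max}\}\ \le\ G(\Delta,a_{\max})\ \le\ C_2\min\{1,\Delta\ln a_{\max}\}.
\]
The lower bound requires only three types.
\end{theorem}
\begin{proof}Appendix~\ref{p:tax}.\end{proof}

The role of $K$ is played by $a_{\max}^\Delta$, which measures how much the ratio of two types' disutilities can change between ordinary and maximal effort. The proof replaces each income lottery by its certainty equivalent rather than its mean. As a result, differences in productivity affect only the constants.

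Proposition~5.1 of Shen et al.\ shows that, as $a_{\max}\to\infty$, the planner can costlessly stop less elastic types from imitating more elastic ones. Theorem~\ref{t:tax} shows how remote this limit can be. The worst-case gain vanishes if $\Delta\to0$ first, but stays bounded away from zero if $a_{\max}\to\infty$ first. A gain of $\gamma$ with $a_{\max}\ge a_0$ requires $a_{\max}\ge\exp(\gamma/(C_2\Delta))$, whatever the distribution of types. The theorem identifies the order of the gain; its constants are not calibrated.

\section{Conclusion}\label{s:concl}

In quasi-linear screening, the dispersion of risk premia determines both the largest possible gain from randomization and the best guarantee available to an efficient algorithm for deterministic schedules. Both equal $K\ln K/(K-1)$. Several questions remain open. Our hardness results let the dimension of $Y$ grow, and they say nothing about a fixed dimension. The exact constant with income effects is unknown. So is the exact constant under single crossing when the outside option is the lowest outcome.

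\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Briest, P. (2008). Uniform budgets and the envy-free pricing problem. \emph{ICALP}.

Briest, P., S. Chawla, R. Kleinberg and S. M. Weinberg (2015). Pricing lotteries. \emph{Journal of Economic Theory} 156.

Brito, D., J. Hamilton, S. Slutsky and J. Stiglitz (1995). Randomization in optimal income tax schedules. \emph{Journal of Public Economics} 56.

Chawla, S., J. Hartline and R. Kleinberg (2007). Algorithmic pricing via virtual valuations. \emph{ACM EC}.

Chawla, S., D. Malec and B. Sivan (2015). The power of randomness in Bayesian optimal mechanism design. \emph{Games and Economic Behavior} 91.

Chawla, S., Y. Teng and C. Tzamos (2019). Buy-many mechanisms are not much better than item pricing. arXiv:1902.10315.

Conitzer, V. and T. Sandholm (2002). Complexity of mechanism design. \emph{UAI}.

Feldman, V., V. Guruswami, P. Raghavendra and Y. Wu (2012). Agnostic learning of monomials by halfspaces is hard. \emph{SIAM Journal on Computing} 41. arXiv:1012.0729.

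Figalli, A., Y.-H. Kim and R. McCann (2011). When is multidimensional screening a convex program? \emph{Journal of Economic Theory} 146.

Gauthier, S. and G. Laroque (2014). On the value of randomization. \emph{Journal of Economic Theory} 151.

Giannakopoulos, Y. and J. Hahn (2026). On the power of determinism in multi-item auctions. arXiv:2609.35711.

Gr\"otschel, M., L. Lov\'asz and A. Schrijver (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

Hart, S. and N. Nisan (2019). Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{Journal of Economic Theory} 183.

Hellwig, M. (2007). The undesirability of randomized income taxation under decreasing risk aversion. \emph{Journal of Public Economics} 91.

Kehoe, T., D. Levine and E. Prescott (2002). Lotteries, sunspots, and incentive constraints. \emph{Journal of Economic Theory} 107.

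Madar\'asz, K. and A. Prat (2017). Sellers with misspecified models. \emph{Review of Economic Studies} 84.

McCann, R. and K. S. Zhang (2019). On concavity of the monopolist's problem facing consumers with nonlinear price preferences. \emph{Communications on Pure and Applied Mathematics} 72.

Nichols, A. and R. Zeckhauser (1982). Targeting transfers through restrictions on recipients. \emph{American Economic Review} 72.

Prescott, E. and R. Townsend (1984). Pareto optima and competitive equilibria with adverse selection and moral hazard. \emph{Econometrica} 52.

Rochet, J.-C. and P. Chon\'e (1998). Ironing, sweeping, and multidimensional screening. \emph{Econometrica} 66.

Shen, C. and F. K\"ubler (2026). Optimal random taxation. arXiv:2610.32681.

Shen, C., F. K\"ubler, Y. Yang and Z. Zhou (2025). A Lagrangian approach to optimal randomization. arXiv:2504.15997, revised 2026.

Stiglitz, J. (1982). Utilitarianism and horizontal equity: The case for random taxation. \emph{Journal of Public Economics} 18.

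Strausz, R. (2006). Deterministic versus stochastic mechanisms in principal-agent models. \emph{Journal of Economic Theory} 128.

Weiss, L. (1976). The desirability of cheating incentives and randomness in the optimal income tax. \emph{Journal of Political Economy} 84.

Yang, F. (2026). Screening frontiers. arXiv:2602.20087.

}

\appendix
\section{Proofs}\label{a:proofs}

\subsection{Proof of Theorem \ref{t:concave}}\label{p:concave}

\begin{lemma}\label{l:pos}
Any mechanism satisfying \eqref{ic} and \eqref{ir} can be turned into one that also has nonnegative taxes, without lowering \eqref{obj}. A deterministic mechanism stays deterministic.
\end{lemma}
\begin{proof}
Offer the null contract and the contracts $(X_j,T_j^+)$. A type with $T_\theta\ge0$ still finds her own contract optimal and keeps it. A type with $T_\theta<0$ takes a favorite contract. Her utility falls by at most $|T_\theta|$ and her tax rises by at least $|T_\theta|$. Since $g_\theta\in[0,1]$, the objective does not fall.
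\end{proof}

By \eqref{Qtau},
\begin{equation}\label{min}
(K-1)\tau_j=\min\Big\{Ks_j(y_j),\ \min_\theta\big[(Ks_j-s_\theta)(y_j)+U_\theta\big]\Big\}-KU_j .
\end{equation}
Every function inside the minimum is concave by \eqref{K}. Hence $\tau_j$ is concave in $(y,U)$.

Take a feasible lottery mechanism with nonnegative taxes. Its utilities lie in $[0,\bar s]$. Put $y_j=\E X_j$. Jensen's inequality and \eqref{ic} give
\begin{align*}
Ks_j(y_j)&\ge K(U_j+T_j)\ge KU_j+(K-1)T_j,\\
(Ks_j-s_\theta)(y_j)+U_\theta&\ge K(U_j+T_j)-\E s_\theta(X_j)+U_\theta\ge KU_j+(K-1)T_j .
\end{align*}
By \eqref{min}, $\tau_j\ge T_j$ for all $j$. Together with Lemma~\ref{l:pos}, this gives $V_C\ge V_L$. \qed

\subsection{Proof of Theorem \ref{t:round}}\label{p:round}

Fix any $(y,U)$ in the domain of \eqref{C} and a type $\theta$. Let $t(\alpha)$ be her tax under $M_\alpha$, and let
\[
v(\alpha)=\max\Big\{0,\ \max_j\,[s_\theta(y_j)-\alpha Q_j]\Big\}
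\]
be her utility. The function $v$ is continuous, piecewise linear and nonincreasing. Except at finitely many points, $t(\alpha)=-\alpha v'(\alpha)$. From \eqref{Qtau},
\[
0\le v(1)\le U_\theta,\qquad
v(1/K)\ge s_\theta(y_\theta)-Q_\theta/K=U_\theta+(1-1/K)\tau_\theta .
\]
Draw $\alpha$ from $[1/K,1]$ with density $1/(\alpha\ln K)$. Then
\[
\E t(\alpha)=\frac{v(1/K)-v(1)}{\ln K}\ge\frac{\tau_\theta}{\Phi(K)}+\frac{U_\theta-v(1)}{\ln K},\qquad \E v(\alpha)\ge v(1).
\]
Since $\Phi(K)\ge\max\{1,\ln K\}$ and $g_\theta\in[0,1]$,
\[
\E\,[t(\alpha)+g_\theta v(\alpha)]\ge\frac{\tau_\theta+g_\theta(U_\theta-v(1))+g_\theta v(1)}{\Phi(K)}=\frac{\tau_\theta+g_\theta U_\theta}{\Phi(K)} .
\]
Sum over types with weights $f_\theta$. For the pair $(y,U)$ from Step 1, some $M_\alpha$ therefore has value at least $(V_C-\epsilon)/\Phi(K)$.

It remains to show that the candidates of Step 2 suffice. On the open interval between consecutive candidates, each type's set of favorite contracts is constant, and these contracts carry the same tax. If $\theta$ chooses contract $j$, she contributes $g_\theta s_\theta(y_j)+(1-g_\theta)\alpha Q_j$, which is nondecreasing in $\alpha$. The null contract contributes zero. Her choice remains optimal at the right endpoint, where breaking ties toward higher taxes can only raise the objective. So the best $\alpha$ is a candidate. Taking $\epsilon=0$ gives $V_C\le\Phi(K)V_D$. \qed

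\subsection{Proof of Theorem \ref{t:sharp}}\label{p:sharp}

The upper bound is Theorem~\ref{t:round}. All lower bounds use a discrete equal-revenue distribution. Fix $m\ge1$. For levels $l=0,\dots,m$, let
\[
h_l=1+\frac{l(K-1)}m,\qquad r_l=\frac{K-h_l}{K-1}\in[0,1].
\]
Level $l<m$ has mass $f_l=1/h_l-1/h_{l+1}$, and level $m$ has mass $f_m=1/K$. The levels $l,\dots,m$ then have total mass $1/h_l$. Since $h_l-r_l=K(h_l-1)/(K-1)\ge0$, summation by parts gives
\begin{equation}\label{Phim}
\Phi_m:=\sum_{l=0}^mf_l(h_l-r_l)=\frac K{K-1}\sum_{l=1}^m\frac{h_l-h_{l-1}}{h_l}\ \longrightarrow\ \Phi(K)\quad\text{as }m\to\infty .
\end{equation}
For $b=0,\dots,m-1$, put $\kappa_{l,b}=1$ if $l\le b$ and $\kappa_{l,b}=K$ if $l>b$.

\begin{lemma}\label{l:env}
Consider a finite menu that contains the null contract. Suppose each contract yields tax $T$ and gives utility $hq-B$ to an agent with value $h$, where $q\in[0,1]$ and $0\le T\le B$ do not depend on $h$. Let $v(h)\in[0,h]$ be the maximal utility, and let $t_l$ be the tax in any optimal choice at $h_l$. Then
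\[
f_lt_l\le\frac{v(h_{l+1})}{h_{l+1}}-\frac{v(h_l)}{h_l}\quad(l<m),\qquad f_mt_m\le1-\frac{v(h_m)}{h_m}.
\]
In particular, $\sum_lf_lt_l\le1$.
\end{lemma}
\begin{proof}
The chosen contract satisfies $t_l\le B=h_lq-v(h_l)$. For $l=m$, use $q\le1$. For $l<m$, use $v(h_{l+1})\ge v(h_l)+(h_{l+1}-h_l)q$. This gives $f_lh_lq\le[v(h_{l+1})-v(h_l)]/h_{l+1}$, and subtracting $f_lv(h_l)$ yields the claim. The sum telescopes.
\end{proof}

\paragraph{Parts (a) and (b).} There is one type per level. For large $N$, let
\[
\chi_l(x)=\sum_{b=0}^{m-1}\kappa_{l,b}N^{b+1}(x-b)^+ .
\]
Define two economies, each with extreme outcomes $z_0,\dots,z_{m-1}$:
\begin{align*}
\text{(a)}\quad&Y=[-m,1], &&s_l(y)=h_ly-\chi_l(-y), &&z_b=-(b+1);\\
\text{(b)}\quad&Y=[0,m+2], &&s_l(y)=h_l\min\{y,1\}-K(y-1)^+-\chi_l(y-2), &&z_b=b+3.
\end{align*}
In each economy the surpluses are concave and piecewise linear, with common kinks. At every kink, the drops in slope of two types differ by at most a factor $K$. So \eqref{K} holds. In (a), $s_{l+1}-s_l$ is strictly increasing. In (b), measure income as $x=Ky$; the disutility $x-s_l(x/K)$ is nondecreasing and convex.

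By Lemma~\ref{l:pos}, we may assume that a deterministic mechanism has nonnegative taxes. Each assigned outcome then has nonnegative surplus for its holder. It therefore lies in $[0,1]$ in (a), and in $[0,2]$ in (b). Lemma~\ref{l:env} applies with $q=\min\{y,1\}$ and $B=T+K(y-1)^+$, so $V_D\le1$. The single contract $(1,1)$ shows that $V_D=1$.

Now fix $\sigma>1$. Give type $b<m$ the outcome $z_b$ with probability $\sigma r_bN^{-(b+1)}$, and the outcome $1$ otherwise. Give type $m$ the outcome $1$. Charge every type her expected surplus. Since $s_l(1)=h_l$ and $s_l(z_b)=-\kappa_{l,b}N^{b+1}(1+O(1/N))$,
\[
\E s_l(X_b)\to h_l-\sigma r_b\kappa_{l,b}\quad\text{as }N\to\infty .
\]
Type $l$'s payoff from contract $b<m$ thus tends to $h_l-h_b-\sigma r_b(\kappa_{l,b}-1)$. For $l<b$ this equals $h_l-h_b<0$. For $l>b$ it is at most $(1-\sigma)(K-h_b)<0$. Her payoff from contract $m$ is $h_l-K\le0$. So the mechanism is feasible for large $N$, and its revenue tends to $\sum_lf_l(h_l-\sigma r_l)$. Let $\sigma\downarrow1$ and use \eqref{Phim}.

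\paragraph{Part (c).} In a task economy, let level $l$ have value $h_l$, mass $f_l$, and a distribution $P_l$ of skill sets, with expectation $\E_l$. For a set of tasks $I$, write $P_l[I]=P_l(S\cap I\ne\emptyset)$.

At most one of $y_1,\dots,y_d$ exceeds $1/2$. A deterministic contract therefore requires overtime $w=(4y_i-2)^+\in[0,2]$ on at most one task $i$. Given a finite deterministic menu, let $v_S(h)$ be the maximal utility of type $(h,S)$. Let $I(h,t)$ be the set of tasks $i$ for which some contract has overtime $w>0$ on $i$ and $hy_0-w-T>t$. If some contract has $hy_0-Kw-T>t$, then $v_S(h)>t$ for all $S$. Otherwise,
\begin{equation}\label{hit}
v_S(h)>t\iff S\cap I(h,t)\ne\emptyset .
\end{equation}

\begin{lemma}\label{l:sound}
Let a finite deterministic menu have nonnegative taxes and contain the null contract. Let $\delta\ge0$, and suppose $P_{l-1}[I]-P_l[I]\le\delta$ for all $l\ge1$ and all sets $I=I(h_l,t)$. Then the menu raises at most $1+m\delta$.
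\end{lemma}
\begin{proof}
Integrating the tail probabilities of $v_S(h_l)$ over $t\in[0,h_l]$ and using \eqref{hit} gives $\E_{l-1}v_S(h_l)-\E_lv_S(h_l)\le\delta h_l$. For each fixed $S$, Lemma~\ref{l:env} applies with $q=y_0$ and $B=T+k_{S,i}w$. Average its $l$th inequality under $P_l$ and sum over $l$. Revenue is at most
\[
1-\frac{\E_0v_S(h_0)}{h_0}+\sum_{l=1}^m\frac{\E_{l-1}v_S(h_l)-\E_lv_S(h_l)}{h_l}\le1+m\delta .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:sets}
Let $m\ge1$ and $R\ge4$ be integers and let $\delta>0$. For large $d$ there are uniform distributions $P_0,\dots,P_m$ on disjoint families of $R$-element subsets of $\{1,\dots,d\}$ with two properties. Any two distinct sets in the union of the families share at most two tasks, and $|P_l[I]-P_{l'}[I]|\le\delta$ for all $l,l',I$.
\end{lemma}
\begin{proof}
For each level, draw $\lceil2d/\delta^2\rceil$ sets of size $R$ independently and uniformly. By Hoeffding's inequality, a given $P_l[I]$ deviates from its mean by more than $\delta/2$ with probability at most $2e^{-d}$. The mean does not depend on $l$, and there are $(m+1)2^d$ pairs $(l,I)$. Two given draws share three tasks with probability at most $\binom R3(R/d)^3$, and there are $O(d^2)$ pairs of draws. Both union bounds tend to zero.
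\end{proof}

Use these distributions. Lemmas~\ref{l:pos} and~\ref{l:sound} give $V_D\le1+m\delta$, and selling the good at price $1$ gives $V_D\ge1$. Let
\[
K'=K-2(K-1)/R,\qquad w_l=\frac{K-h_l}{K'-1}=\frac{r_l}{1-2/R}\le2 .
\]
Give type $(h_l,S)$ the quantity $y_0=1$, overtime $w_l$ on a uniformly drawn task in $S$, and the tax $h_l-w_l$. Her utility is zero in every realization. Any other type is skilled at the drawn task with probability at most $2/R$. That type's expected payoff from the contract is therefore at most $K-K'w_l-(h_l-w_l)=0$. The mechanism is feasible, and its revenue tends to $\Phi_m$ as $R\to\infty$. Choosing $m$ large, then $R$ large and $\delta$ small, completes the proof. \qed

\subsection{Proof of Theorem \ref{t:redis}}\label{p:redis}

Put $y_j=\E X_j$, $\rho_j=\rho_j(X_j)$ and $\hat Q_j=T_j+K\rho_j$. By $K$-comparability and \eqref{ic},
\[
s_\theta(y_j)\le\E s_\theta(X_j)+K\rho_j\le U_\theta+\hat Q_j .
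\]
Offer the contracts $(y_j,\hat Q_j/K)$. Contract $j$ gives type $\theta$ at most $U_\theta+(1-1/K)\hat Q_j$. Her own contract gives her exactly
\[
(U_\theta+T_\theta+\rho_\theta)-(T_\theta/K+\rho_\theta)=U_\theta+(1-1/K)T_\theta .
\]
So any favorite contract $j$ gives her the required utility and has $\hat Q_j\ge T_\theta$. She pays at least $T_\theta/K$, so total revenue is nonnegative. A uniform rebate balances the budget.

For sharpness, let $0\le\nu<1-1/K$. Take $P_0,P_1$ from Lemma~\ref{l:sets}, with masses $\pi$ and $1-\pi$, and set $h=0$ for all types. Let $K'$ be as above. Give each type in level $0$ one unit of overtime on a uniformly drawn task in her skill set, and the tax $-(1-\pi)K'$. Give level $1$ the outcome $0$ and the tax $\pi K'$. The budget is balanced. Any false report yields at most $-\pi K'$. Truthful utilities are $K'-1-\pi K'$ in level $0$ and $-\pi K'$ in level $1$, so \eqref{ic} holds.

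In any deterministic mechanism, the utilities $v_S=v_S(0)$ lie in an interval of length $2(K-1)$. By \eqref{hit}, $\E_0v_S-\E_1v_S\le2(K-1)\delta$. Surpluses are nonpositive, so budget balance implies $\pi\E_0v_S+(1-\pi)\E_1v_S\le0$. Hence $\E_0v_S\le2(K-1)\delta$. But in level $0$,
\[
U_\theta+\nu T_\theta=(1-\nu)(1-\pi)K'-1,
\]
which tends to $(1-\nu)K-1>0$ as $\pi\to0$ and $R\to\infty$. For small $\delta$, no deterministic mechanism delivers this utility. \qed

\subsection{Proof of Proposition \ref{t:income}}\label{p:income}

Let $(y_j,T_j)$ be the mean of $X_j$. Put $\rho_j=\rho_j(X_j)$, which is nonnegative because $\rho_j\le K\rho_j$, and put $\hat Q_j=T_j+K\rho_j$. Offer the null contract and the contracts $(y_j,\alpha\hat Q_j)$ for all $j$ with $T_j\ge0$. Let $v(\alpha)$ and $t(\alpha)\ge0$ be type $\theta$'s utility and tax.

Since $\hat Q_j\ge T_j+\rho_\theta(X_j)$, incentive compatibility gives $v(1)\le U_\theta$. If $T_\theta\ge0$, then by \eqref{mu},
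\[
v(1/K)\ge u_\theta(y_\theta,T_\theta/K+\rho_\theta)\ge U_\theta+\mu_\theta(1-1/K)T_\theta .
\]
The function $v$ is Lipschitz. The agent can keep her contract when $\alpha$ rises, so $-v'(\alpha)\le\Gamma\mu_\theta t(\alpha)/\alpha$ almost everywhere. With $\alpha$ drawn as in Appendix~\ref{p:round},
\[
\E t(\alpha)\ge\frac{v(1/K)-v(1)}{\Gamma\mu_\theta\ln K}\ge\frac{T_\theta}{\Gamma\Phi(K)} .
\]
If $T_\theta<0$, the bound $\E t(\alpha)\ge T_\theta/(\Gamma\Phi(K))$ is trivial. Sum over types and take an $\alpha$ with at least average revenue. \qed

\subsection{Proof of Theorem \ref{t:tax}}\label{p:tax}

Write $a=a_{\max}$ and take $a_0\ge e$. The letter $C$ denotes constants that depend only on $\underline\omega,\bar\omega,\underline p,\bar p,\bar c$.

\subsubsection*{Upper bound}

Laissez-faire, $c_\theta=y_\theta=\omega_\theta$, is feasible and incentive compatible. So $W_D\ge\underline u:=\ln\underline\omega-1$, while $W_L\le\ln\bar c$. Thus $G\le C$, and we may assume $\Delta\ln a\le1$.

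Take a feasible lottery mechanism with welfare at least $\underline u$. Let $X_j$ be type $j$'s random income, $U_j$ her utility, and $v_j=\E\ln c_j$. Replacing her consumption by $e^{v_j}$ changes no type's utility from her contract and saves resources. Define
\[
y_j=(\E X_j^{p_j})^{1/p_j},\qquad\rho_j=y_j-\E X_j\ge0,\qquad T_j=\E X_j-e^{v_j}.
\]
Then $\sum_jf_jT_j\ge0$ and $U_j=v_j-\psi_j(y_j)$.

\textbf{Step 1. Certainty equivalents are bounded.} Some type $i$ has $U_i\ge\underline u$. For this type, $v_i\ge\underline u$ and $\E\psi_i(X_i)\le\ln\bar c-\underline u$. For any effort $x\in[0,a]$ and any $j$,
\[
x^{p_j}\le1+a^\Delta x^{p_i}\le1+e\,x^{p_i}.
\]
Taking $x=X_i/\omega_i$ gives $\E\psi_j(X_i)\le C$. Type $j$ can imitate $i$, so $U_j\ge-C$ and $\psi_j(y_j)=v_j-U_j\le C$. Hence $T_j\le y_j\le\bar y$ for a constant $\bar y$. We require $a_0\ge\bar y/\underline\omega$, so that every $y_j$ is an admissible income for every type.

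\textbf{Step 2. Deterrence is proportional to lost output.} We claim that, for some $\beta=C\Delta\ln a>0$,
\begin{equation}\label{beta}
\E\psi_\theta(X_j)-\psi_\theta(y_j)\le\beta\rho_j\quad\text{for all }\theta,j .
\end{equation}
Write $p=p_j$, $q=p_\theta$ and $y=y_j$. If $q\le p$ or $y=0$, the left side is nonpositive by Jensen's inequality. Otherwise, define for $r>1$
\[
B_r(x)=\frac{x^r-y^r}r-y^{r-1}(x-y)=\int_y^x(r-1)t^{r-2}(x-t)\,dt .
\]
The integral form shows that $B_q\le\Lambda B_p$ on $[0,\omega_ja]$, where $\Lambda=\frac{q-1}{p-1}(\omega_ja)^{q-p}$. Moreover,
\[
\E B_p(X_j)=y^{p-1}\rho_j,\qquad \E B_q(X_j)=\frac{\E X_j^q-y^q}q+y^{q-1}\rho_j .
\]
So the left side of \eqref{beta} is at most $\omega_\theta^{-q}\,y^{p-1}(\Lambda-y^{q-p})\rho_j$. We have $\ln\Lambda\le C\Delta\ln a\le C$, and hence $\Lambda-1\le C\Delta\ln a$. Also $1-y^{q-p}\le\Delta|\ln y|$, and $y^{p-1}(1+|\ln y|)\le C$ on $(0,\bar y]$. This proves \eqref{beta}.

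\textbf{Step 3. The deterministic menu.} Offer income $y_j$ with log consumption $v_j+\beta(T_j-\bar y)\le v_j$. Type $\theta$ obtains $U_\theta+\beta(T_\theta-\bar y)$ from her own contract. By \eqref{beta} and incentive compatibility, she obtains at most $U_\theta+\beta(T_j+\rho_j-\bar y)$ from contract $j$. Any favorite contract $j$ therefore has $T_j+\rho_j\ge T_\theta$. It yields a tax of at least $y_j-e^{v_j}=T_j+\rho_j\ge T_\theta$, so the resource constraint holds. Since $\sum_\theta f_\theta T_\theta\ge0$, welfare falls by at most $\beta\bar y$. This proves the upper bound.

\subsubsection*{Lower bound}

\textbf{Step 1. A two-type benchmark.} Types 1 and 2 have exponent $q=\bar p$ and productivities $\omega_1=\underline\omega$ and $\omega_2=(\underline\omega+\bar\omega)/2$. Thus $\psi_1=\gamma\psi_2$ for some $\gamma>1$. For $\lambda\in[0,1)$ and $\mu>0$, define functions of $z=(c,y)\in(0,\infty)\times[0,\infty)$ by
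\[
F_1=u_1-\lambda u_2+\mu(y-c),\qquad F_2=(1+\lambda)u_2+\mu(y-c).
\]
They are strictly concave. Their maximizers $z_1^*,z_2^*$ satisfy
\[
c_1^*=\frac{1-\lambda}\mu,\quad c_2^*=\frac{1+\lambda}\mu,\quad
\psi_2'(y_1^*)=\frac\mu{\gamma-\lambda},\quad\psi_2'(y_2^*)=\frac\mu{1+\lambda}.
\]
Budget balance with equal masses, $y_1^*+y_2^*=2/\mu$, determines $\mu$ as a positive continuous function of $\lambda\in[0,1]$. The difference
\[
u_2(z_2^*)-u_2(z_1^*)=\ln\frac{1+\lambda}{1-\lambda}-\psi_2(y_2^*)+\psi_2(y_1^*)
\]
is negative at $\lambda=0$ and tends to $+\infty$ as $\lambda\to1$. Fix a root $\lambda\in(0,1)$. Then $y_2^*>y_1^*>0$, so type 1 strictly prefers $z_1^*$ to $z_2^*$. From $c_2^*(y_2^*)^{q-1}=\omega_2^q$ and $c_2^*<2y_2^*$ we get $c_2^*<2\omega_2\le\bar c$. With $F_i^*=F_i(z_i^*)$, benchmark welfare is
\[
W_0:=\tfrac12u_1(z_1^*)+\tfrac12u_2(z_2^*)=\tfrac12F_1^*+\tfrac12F_2^* .
\]

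For small $0<\delta\le\epsilon$, add a type 3 with exponent $q-\delta$. Choose her productivity so that
\[
\psi_3(y)=(1+\epsilon)(y/y_2^*)^{-\delta}\,\psi_2(y).
\]
It tends to $\omega_2$ as $\epsilon\to0$, so it is admissible for small $\epsilon$. Give the three types masses $\frac12$, $\frac12-\epsilon$ and $\epsilon$.

\textbf{Step 2. Deterministic mechanisms lose order $\epsilon$.} We claim that there is a constant $\zeta\in(0,1/4)$ such that
\begin{equation}\label{WD}
W_D\le W_0-\zeta\epsilon\quad\text{whenever }\epsilon\le\zeta\text{ and }\delta\le\zeta\epsilon,
\end{equation}
even without caps on consumption and effort. Suppose not. Then along some sequence with $\epsilon\to0$ and $\delta/\epsilon\to0$, there are feasible incentive compatible allocations $(z_1,z_2,z_3)$ with welfare $W\ge W_0-o(\epsilon)$.

Let $F_3=(1+\lambda)u_3+\mu(y-c)$. These functions are concave and converge locally uniformly to $F_2$, so their maximizers converge to $z_2^*$. Since $\delta/\epsilon\to0$, eventually $\psi_3\ge\psi_2$ on $[0,2y_2^*]$, and hence $\max F_3\le F_2^*$. The following quantities are therefore nonnegative:
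\[
A_1=F_1^*-F_1(z_1),\qquad A_2=u_2(z_2)-u_2(z_1),\qquad A_3=F_2^*-F_3(z_3).
\]
Add $\mu$ times the budget surplus to $W$ and rearrange:
\[
W\le\tfrac12F_1(z_1)+(\tfrac12-\epsilon)F_2(z_2)+\epsilon F_3(z_3)-\lambda(\tfrac12-\epsilon)A_2-\lambda\epsilon\,[u_3(z_3)-u_2(z_1)].
\]
Let $D=\psi_3-\psi_2$. Type 3 does not envy type 1, so
\begin{equation}\label{31}
u_3(z_3)-u_2(z_1)\ge-D(y_1).
\end{equation}
For $y\ge y_2^*$ we have $D(y)\le\epsilon\psi_2(y)$. For $y<y_2^*$ we have $D(y)\le(\epsilon+\delta)\psi_2(y_2^*)$, because $t^{q-\delta}-t^q\le\delta t\ln(1/t)\le\delta$ on $(0,1)$. Also $\psi_2(y_1)\le C(1+A_1)$, because $F_1$ depends on $y$ through $\mu y-(\gamma-\lambda)\psi_2(y)$. Hence $D(y_1)\le C\epsilon(1+A_1)$, and
\[
W_0-W\ge\tfrac12A_1+\lambda(\tfrac12-\epsilon)A_2+\epsilon A_3-C\epsilon^2(1+A_1).
\]
It follows that $A_1\to0$, $A_3\to0$ and $A_2=o(\epsilon)$. By concavity and the uniqueness of the limiting maximizers, $y_1\to y_1^*$ and $y_3\to y_2^*$.

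Type 2 does not envy type 3, so $u_2(z_2)\ge u_3(z_3)+D(y_3)$. With \eqref{31}, this gives
\[
A_2\ge D(y_3)-D(y_1)=\epsilon\,[\psi_2(y_2^*)-\psi_2(y_1^*)]+o(\epsilon).
\]
This contradicts $A_2=o(\epsilon)$ and proves \eqref{WD}. We shrink $\zeta$ if necessary so that type 3's productivity is admissible.

\textbf{Step 3. A lottery loses less.} Let $M\ge4$ be a constant to be chosen, and set
\[
x=\min\{1,\ M\zeta,\ \Delta\ln a\},\qquad\epsilon=x/M,\qquad\delta=x/\ln a\le\Delta,\qquad\hat y=\underline\omega a .
\]
Take $a_0$ so large that $a\ge a_0$ implies $M/\ln a\le\zeta$ and $\ln(\hat y/y_2^*)\ge\frac12\ln a$. Then \eqref{WD} applies, and
\[
\psi_3(\hat y)/\psi_2(\hat y)\le e^{\epsilon-x/2}\le e^{-x/4}\le1-x/8 .
\]
Let $X$ equal $\hat y$ with probability $\pi$ and $y_2^*$ otherwise, where $\pi$ solves
\[
\pi\,[\psi_2(\hat y)-\psi_3(\hat y)]=(1-\pi)\,\epsilon\,\psi_2(y_2^*).
\]
Then $\E\psi_3(X)=\E\psi_2(X)$, and
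\[
0\le b:=\E\psi_2(X)-\psi_2(y_2^*)\le\pi\psi_2(\hat y)\le8\psi_2(y_2^*)/M .
\]
Give types 1 and 2 their benchmark contracts. Give type 3 income $X$ and consumption $c_2^*e^b$, which is below $\bar c$ for large $M$.

Type 2 is indifferent among the three contracts. Type 3 obtains $u_2(z_2^*)$ from her own contract and no more from the others, since $\psi_3\ge\psi_2$ on $[0,y_2^*]$. From type 3's contract, type 1 obtains $u_2(z_2^*)-(\gamma-1)\E\psi_2(X)\le u_1(z_2^*)\le u_1(z_1^*)$. So the mechanism is incentive compatible.

Its welfare is $W_0$, and its deficit is at most $\epsilon c_2^*(e^b-1)\le C\epsilon/M$. Scaling all consumption down by a common factor removes any deficit, preserves incentives, and costs at most $C\epsilon/M$ in welfare. Here $C$ does not depend on $M$. Choose $M$ so that $C/M\le\zeta/2$. By \eqref{WD},
\[
W_L-W_D\ge\zeta\epsilon/2\ge C_1\min\{1,\Delta\ln a\}.
\]
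This proves the lower bound. \qed

\section{Complexity bounds}\label{a:comp}

\subsection{Proof of Proposition \ref{t:poly}}\label{p:poly}

We use the following result from Gr\"otschel, Lov\'asz and Schrijver (1988, Section 4.3). Suppose a convex body is given by a membership oracle, an inscribed ball and a circumscribed ball. Then a linear function can be maximized over it, up to an error $\epsilon'$ in value and feasibility, in oracle-polynomial time in the input size and $\log(1/\epsilon')$.

Let $F$ be the objective in \eqref{C}. Its domain is a rational polytope, which we parametrize within its affine hull. The Lipschitz constants give a bound $|F|\le B$. By Theorem~\ref{t:concave}, $\{(y,U,t):-B-1\le t\le F(y,U)\}$ is a convex body. Membership can be tested in polynomial time, and both balls can be computed from the polytope and $B$. Maximize $t$ over this body, and move the output slightly toward the center of the inscribed ball to make it feasible. An error $\epsilon'$ of polynomial bit length suffices for Step 1. Steps 2 and 3 evaluate $O(|\Theta|^3)$ menus. \qed

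\subsection{Proof of Theorem \ref{t:hard}(a)}\label{p:harda}

Use the notation of Appendix~\ref{p:sharp}, and fix $m$ with $\Phi_m>\phi$. The NP-complete problem \textsc{Partition} asks whether positive integers $a_1,\dots,a_n$ admit $z\in\{-1,1\}^n$ with $a\cdot z=0$. Let $\bar a=\max_ia_i$ and
\[
Z=\{z\in[-1,1]^n:a\cdot z=0\},\qquad\varphi(z)=\big(1-\bar a\,(n-\|z\|_1)\big)^+ .
\]
The function $\varphi$ is convex and $\varphi(0)=0$. Take one type per level, $Y=[0,1]\times Z^m$, and
\[
s_l(y_0,z^0,\dots,z^{m-1})=h_ly_0-\sum_{b=0}^{m-1}\kappa_{l,b}\,\varphi(z^b).
\]
This economy satisfies \eqref{K}.

Suppose there is no partition. Every vertex of $Z$ then has exactly one coordinate $z_i\notin\{-1,1\}$. Since $a_iz_i$ is an integer, $|z_i|\le1-1/\bar a$. So $\varphi$ vanishes at all vertices, and hence on $Z$. The surpluses are linear, so lotteries can be replaced by their means. Lemmas~\ref{l:pos} and~\ref{l:env} give $V_L=V_D\le1$.

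Suppose there is a partition. Then $\varphi$ takes all values in $[0,1]$ on $Z$. Give type $b$ the quantity $y_0=1$ and the tax $h_b-r_b$. If $b<m$, also give her a point $z^b$ with $\varphi(z^b)=r_b$. Set all other blocks to zero. Type $l$'s payoff from contract $b$ is $h_l-h_b$ if $l\le b$, and $h_l-K$ if $l>b$. It is never positive, and it is zero for $l=b$. Hence $V_L\ge V_D\ge\Phi_m>\phi$.

An approximation of either value within the factor $\phi$ would distinguish the two cases. \qed

\subsection{Proof of Theorem \ref{t:hard}(b)}\label{p:hardb}

In a task economy, expected utilities are linear in $q=\E y_0$ and $w_i=\E(4y_i-2)^+$. These satisfy $q\in[0,1]$, $w\ge0$ and $\sum_iw_i\le2$. Conversely, every such vector is generated by a lottery over the vertices of $Y$. So \eqref{obj}--\eqref{ir} is a linear program with $(d+2)|\Theta|$ variables and polynomially many constraints.

For hardness we use Theorem 1.1 of Feldman et al.\ (2012). A monomial is a conjunction of literals.

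\begin{quote}
\emph{Fix $\xi>0$. Given a list of examples in $\{0,1\}^n$ with binary labels, such that some monomial labels at least the fraction $1-\xi$ correctly, it is NP-hard to find a halfspace that labels at least the fraction $1/2+\xi$ correctly.}
\end{quote}

Suppose a polynomial-time algorithm achieves the factor $\phi$. By \eqref{Phim}, we can fix $m$ and then $\xi\in(0,1/6]$ such that
\begin{equation}\label{choice}
(1-3m\xi)\,\Phi_m>\phi\,(1+6m\xi).
\end{equation}
Take a list of examples as in the quoted theorem. If one label has frequency at least $1/2+\xi$, a constant halfspace solves the problem. So assume both labels have frequency above $1/2-\xi$.

\textbf{Step 1. The economy.} Represent each example by the set of literals that are false at it. The conjunction of a set $J$ of literals labels an example $0$ exactly when this set meets $J$. Let $\mathcal D_0$ and $\mathcal D_1$ be the distributions of these sets among the examples labeled $0$ and $1$. Write $\mathcal D_i[J]$ for the probability of meeting $J$. Since $\xi/(1/2-\xi)\le3\xi$, the promised monomial has a literal set $J^*$ with
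\[
\mathcal D_0[J^*]\ge1-3\xi,\qquad\mathcal D_1[J^*]\le3\xi .
\]
Let the tasks be $m$ disjoint copies of the $2n$ literals, indexed by $b=0,\dots,m-1$. Level $l$ has value $h_l$ and mass $f_l$. Its skill set is a union of independent draws, one in each copy. The draw in copy $b$ comes from $\mathcal D_1$ if $b<l$ and from $\mathcal D_0$ if $b\ge l$. Since $m$ is fixed, the types can be listed in polynomial time.

\textbf{Step 2. The deterministic value is high.} Offer the null contract and the contract with $y_0=1$, no overtime, and tax $K$. In addition, for each $b<m$ and each task in copy $b$ of $J^*$, offer $y_0=1$, overtime $r_b$ on that task, and the tax $h_b-r_b$. The total cost of this last contract is $h_b$ to an agent skilled at the task, and $K$ to any other agent.

With probability at least $1-3m\xi$, a skill set in level $l$ misses $J^*$ in all copies $b<l$ and, if $l<m$, meets it in copy $l$. Such a type obtains at most zero from every contract. She obtains exactly zero from a contract with tax $h_l-r_l$, which we assign to her. All other types pay nonnegative taxes. Hence $V_D\ge(1-3m\xi)\Phi_m$.

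\textbf{Step 3. A good menu yields a good halfspace.} By \eqref{choice}, the algorithm returns a mechanism with revenue above $1+6m\xi$. Apply Lemma~\ref{l:pos} to it. By Lemma~\ref{l:sound}, there are $l\ge1$ and $I=I(h_l,t)$ with $P_{l-1}[I]-P_l[I]>6\xi$. For each $l$, the sets $I(h_l,t)$ are nested in $t$, so such a pair can be found in polynomial time.

Let $J$ be the part of $I$ in copy $l-1$. Levels $l-1$ and $l$ differ only in that copy. Therefore
\[
P_{l-1}[I]-P_l[I]=\Pr(S\text{ misses }I\text{ in all other copies})\cdot\big(\mathcal D_0[J]-\mathcal D_1[J]\big),
\]
and so $\mathcal D_0[J]-\mathcal D_1[J]>6\xi$. The conjunction of $J$ is a halfspace. The fraction of examples that it labels correctly is at least
\[
(\tfrac12-\xi)\big(\mathcal D_0[J]+1-\mathcal D_1[J]\big)\ge(\tfrac12-\xi)(1+6\xi)\ge\tfrac12+\xi .
\]
We have solved an NP-hard problem in polynomial time, which contradicts $\mathrm P\ne\mathrm{NP}$. \qed

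\end{document}
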